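# The down-benevolent Quadratic Assignment Problem without the Robinson condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity permutation is known to solve the Quadratic Assignment Problem if one matrix is a down-benevolent Toeplitz matrix and the other is both a Kalmanson and a Robinson matrix. We ask what happens for an arbitrary Kalmanson matrix. We prove that the problem is polynomially solvable if the Toeplitz matrix is supported on a fixed number of diagonals next to the main diagonal and in the corners, and its band entries decrease by a factor of at least four per diagonal. Optimal permutations then depend on the data and may cross themselves heavily, but one of them can always be decomposed along cuts of bounded size. Neither assumption can be omitted. In particular, the problem is strongly NP-hard if the Toeplitz matrix is the adjacency matrix of the square of a path, or of the square of a cycle with one edge removed.

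## 1 Introduction

An instance $QAP(A,B)$ of the Quadratic Assignment Problem consists of two real $n\times n$ matrices $A=(a_{xy})$ and $B=(b_{pq})$. It asks for a permutation $\pi$ of $\{1,\dots,n\}$ minimizing

$$Z_\pi(A,B)=\sum_{p=1}^n\sum_{q=1}^n a_{\pi(p)\pi(q)}\,b_{pq}.$$

Many of its tractable cases involve a Toeplitz matrix $B$; see Çela [5] and Burkard, Çela, Rote & Woeginger [4]. Çela, Deineko & Woeginger [6] proved that the identity is optimal if $B$ is down-benevolent and $A$ is both a Kalmanson and a Robinson matrix.

The Robinson condition in this result looks like a normalization, since every Kalmanson matrix satisfies it after the addition of a suitable sum matrix. Is the problem still tractable without it? We show that the answer depends on the shape of $B$.

- It is polynomially solvable if $B$ has fixed width and its band decreases steeply (Theorem 3.6). This is our main result.
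- It is strongly NP-hard for every fixed non-circulant pattern whose first two diagonals are equal and positive (Theorem 4.1). This yields a complete classification of the fixed 0-1 patterns.
- Without the bound on the width it is NP-hard, even if the entries decrease steeply (Theorem 4.3).

## 2 Preliminaries and definitions

All matrices are symmetric, and $B$ has zero diagonal, so the diagonal of $A$ is irrelevant. The indices of $A$ are called *items*, and those of $B$ *positions*. We place the items $1,\dots,n$ clockwise on a circle. An *arc* is a set of consecutive items on this circle, and a *gap* is an arc with two items.

**Definition 2.1 (Properties of $A$).** The matrix $A$ is a *Kalmanson matrix* if
$$a_{xz}+a_{yu}\ge\max\{a_{xy}+a_{zu},\,a_{xu}+a_{yz}\}\qquad\text{for } x<y<z<u.$$
It is a *Robinson matrix* if $a_{xz}\ge\max\{a_{xy},a_{yz}\}$ for $x<y<z$, and a *sum matrix* if it has the form $a_{xy}=\gamma_x+\gamma_y$.

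**Definition 2.2 (Properties of $B$).** A *Toeplitz matrix* has entries $b_{pq}=f(|p-q|)$. It is *down-benevolent* if $f(1)\ge\dots\ge f(\lfloor n/2\rfloor)$ and $f(n-d)\le f(d)$ for $1\le d\le n/2$. It is *circulant* if $f(n-d)=f(d)$ for these $d$.

It has *width $k$* if $n\ge 2k+2$ and $f(d)=0$ for $k<d<n-k$. A matrix of width $k$ is *steep* if $0\le f(d+1)\le f(d)/4$ for $1\le d\le k$. The corner values $f(n-k),\dots,f(n-1)$ of a steep matrix are unrestricted.

The identity is known to be optimal in the following cases:

- $A$ is Kalmanson, and $B$ is down-benevolent and circulant (Deineko & Woeginger [9]).
- $A$ is Robinson, and $f(1)\ge\dots\ge f(n-1)$ (Laurent & Seminaroti [12]).
- $A$ is Kalmanson and Robinson, and $B$ is down-benevolent [6, Theorem 3.4].

The first case includes the multi-stripe travelling salesman problem on Kalmanson matrices, which was studied further in [7].

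For width one, our problem reduces to finding shortest Hamiltonian paths with given ends. García & Tejel [10] solved this for points in convex position. Çela, Deineko & Woeginger [8] noted that their method covers Kalmanson matrices, and extended the result to Demidenko matrices. These algorithms rely on uncrossing pairs of edges, which fails for width two; see the example in Section 3.3. We know of no earlier polynomial algorithm for arbitrary Kalmanson matrices and non-circulant bands with $f(2)>0$.

We use the cut decomposition of Kalmanson matrices, which goes back to Bandelt & Dress [2]. A *split* is a partition of the circle into two arcs with at least two items each.

**Lemma 2.3** ([6, Lemma 4.1]). *Let $\mathcal J$ contain one side of every split. Then $A$ is a Kalmanson matrix if and only if there are reals $\gamma_x$ and weights $\delta_J\ge0$ with*
$$a_{xy}=\gamma_x+\gamma_y-\sum_{J\in\mathcal J:\ x,y\in J}\delta_J\qquad(x\ne y).\tag{1}$$

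Replacing an arc by its complement changes the last term of (1) by a sum matrix. Hence the sides may be chosen freely without changing the weights. If all chosen sides are intervals of $1,\dots,n$, then deleting the $\gamma$-terms leaves a Robinson matrix.

**Observation 2.4.** *The row sums $\rho_p$ of a Toeplitz matrix satisfy $\rho_p=\rho_{n+1-p}$ and $\rho_{p+1}-\rho_p=f(p)-f(n-p)$. The $\gamma$-terms in (1) contribute $2\sum_p\rho_p\gamma_{\pi(p)}$ to $Z_\pi(A,B)$.*

Thus a sum matrix can be ignored in general only if $B$ is circulant. For non-circulant $B$, Corollary 3.8 in the arXiv version of [6] has to be read without the sum matrix allowed by its Definition 3.6.

**Outline of the paper.** Section 3 derives the structure of optimal permutations for steep matrices and turns it into an algorithm. Section 4 contains the hardness results, and Section 5 lists the remaining questions.

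## 3 A new polynomially solvable case

In this section $A$ is a Kalmanson matrix and $B$ is steep of width $k$, with $f(1)=1$. All constants hidden in $O(\cdot)$ are absolute.

Adding a sufficiently small positive number to every $\delta_J$ creates no new optimal permutations. For the structural analysis we therefore assume that all $\delta_J$ are positive. We fix an optimal permutation $\pi$ and view it as the sequence $\pi(1)\cdots\pi(n)$. Its first $k$ and last $k$ items are called *pins*.

### 3.1 Words and their costs

Put $f_d=f(d)$ for $1\le d\le k$ and $f_d=0$ for all $d>k$. Define
$$\varphi(m)=\sum_d\min\{d,m\}f_d,\qquad \kappa=\sum_d d f_d\le\frac{16}{9}.$$
The increments $\varphi(m)-\varphi(m-1)=\sum_{d\ge m}f_d$ shrink by a factor of at least four at each step. For $m,r\ge1$ we obtain
$$\kappa-\varphi(m)\le\frac{\varphi(m)-\varphi(m-1)}3,\qquad \varphi(m+r)\le\varphi(m)+\varphi(r)-1,\tag{2}$$
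where the $-1$ comes from the term $d=1$.

A *word* is a sequence with the same first $k$ and last $k$ letters as $\pi$. Its remaining *inner* letters are further distinct items or copies of a *blank* $*$. The blank belongs to no arc. Two letters at distance $d$ form a pair of weight $f_d$. A *run* of a set is a maximal block of consecutive letters from that set.

For a set $J$ of letters, let $e(w,J)$ be the total weight of the pairs of $w$ with both letters in $J$. Let $c(w,J)$ be half the total weight of the pairs with exactly one letter in $J$. Every inner letter lies in pairs of total weight $2\varphi(1)$, and so
$$c(w,J)=\text{const}+\varphi(1)\cdot\#\{\text{inner letters of }w\text{ in }J\}-e(w,J).\tag{3}$$
The constant depends only on the pins in $J$, and vanishes if there are none. Note that $c(w,J)$ is unchanged when $J$ is replaced by its complement.

The corner entries of $B$ involve only the positions of the pins, and all other rows of $B$ have the same sum. Hence $\pi$ minimizes
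$$C(w)=\sum_{J\in\mathcal J}\delta_J\,c(w,J)$$
over all words that are permutations.

For a letter $x$ of $w$, let $\lambda(w,J,x)$ be the total weight of the pairs that straddle $x$ and have both letters on the side of $J$ opposite to $x$.

**Lemma 3.1.**

*(a) Deleting an inner letter $x$ decreases $c(w,J)$ by at least $3\lambda(w,J,x)$. The decrease is at least $3/4$ if both neighbours of $x$ lie on the opposite side of $J$.*

*(b) If a sequence $w$ contains $m$ letters of $J$ in $t\ge1$ runs, then*
$$e(w,J)\le m\varphi(1)-\varphi(m)-\tfrac34(t-1),$$
*with equality for $t=1$. In particular, $c(w,J)\ge\varphi(m)$ if $w$ is a word and $J$ contains no pin.*

*(c) Insert into a word a block of inner letters in which $J$ has runs of lengths $a_1,\dots,a_t$, where $t\ge0$. Then $c(w,J)$ increases by at most $\sum_i\varphi(a_i)+L$, where $L$ is the weight of the old pairs in $J$ that cross the insertion point. We have $L\le\kappa$. If a letter $x\notin J$ is next to the insertion point, then also $L\le\lambda(w,J,x)$.*

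*Proof.* For (a), apply (3) to the side opposite to $x$. A straddling pair at distance $d$ gains $f_{d-1}-f_d\ge3f_d$, and $f_1-f_2\ge3/4$.

For (b), a single run has $e=\sum_d\max\{m-d,0\}f_d=m\varphi(1)-\varphi(m)$. Joining two consecutive runs by deleting the letters between them increases $e$ by at least $f_1-f_2$.

Part (c) follows from (3) and the equality in (b), since only the pairs that cross the insertion point lose weight. At most $d$ of these have distance $d$. ∎

### 3.2 Separating an optimal permutation

Let $G$ be the graph in which two items are adjacent if they are consecutive on the circle or in $\pi$. Graphs of this kind were used by Ahal & Rabinovich [1] for permutation pattern matching. Write $\partial X$ for the number of edges leaving a set $X$. If $X$ consists of $\alpha$ arcs and forms $\beta$ runs in $\pi$, then $\partial X\le2\alpha+2\beta$. Conversely, $X$ consists of at most $\partial X+1$ arcs and forms at most $\partial X+1$ runs.

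**Proposition 3.2.** *There is an integer $s=O(k^3)$ with the following property. For every probability distribution $\mu$ on the items, the items can be partitioned into at most three sets $V$ with $\partial V\le s$, each of which is a singleton or satisfies $\mu(V)\le1/2$.*

The proof occupies the rest of this subsection. The distribution $\mu$ determines a critical weight $\theta$. We show that a middle part of $\pi$ can be detached at cost $O(k\theta)$, and that optimality leaves little disorder in this part at scale $\theta$.

Suppose first that a set $T$ of at most $2k$ items has $\mu(T)\ge1/2$. Then we take a maximal $X\subset T$ with $\mu(X)<1/2$, one further item of $T$, and the rest. So assume that every set of at most $2k$ items has measure less than $1/2$. In particular $n>4k$.

Choose $\mathcal J$ so that $\mu(J)\le1/2$ for all $J\in\mathcal J$. Total weights of arcs always refer to members of $\mathcal J$. For a gap $g$, let $\omega(g)$ be the total weight of the arcs containing $g$. It is positive because $g\in\mathcal J$.

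Let $P(t)$ be the set of items that can be reached from a pin along gaps with $\omega\ge t$. For small $t$ this is the set of all items, and for large $t$ it is the set of pins. Let $\theta>0$ be the largest $t$ with $\mu(P(t))>1/2$. Some gap $g_0$ has $\omega(g_0)=\theta$. The set $P^\circ$ of items reachable from a pin along gaps with $\omega>\theta$ satisfies $\mu(P^\circ)\le1/2$.

Put $P=P(4\theta)\subseteq P^\circ$, and let $U$ be its complement. Since $\mu(U)\ge1/2$, we have $|U|>2k$. Let $u_1$ and $u_2$ be the first and the last letter of $U$ in $\pi$. Write
$$\pi=F_1\,M\,F_2,\qquad w=F_1\,{*}^k\,F_2,$$
where $M$ starts with $u_1$ and ends with $u_2$. We also write $M$ for the set of items of this block, and $F$ for the set of all other items. Thus $U\subseteq M$ and $F\subseteq P$.

Let $\xi_J$ be the number of runs of $J\cap M$ in $\pi$ minus one, with $\xi_J=0$ if $J\cap M=\emptyset$. For a word $v$, let $m_J(v)$ be the number of items of $J$ missing from $v$. Define the *relaxed costs*
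$$\hat c(v,J)=c(v,J)+\varphi(m_J(v)),\qquad \hat C(v)=\sum_J\delta_J\,\hat c(v,J).$$

**Lemma 3.3.** *We have $\sum_J\delta_J\xi_J=O(k\theta)$. Every word $v$ with $k$ consecutive blanks satisfies $\hat C(v)\ge\hat C(w)-O(k\theta)$.*

*Proof.* Insert the missing items of $v$ next to its $k$ consecutive blanks, in the order obtained by cutting the circle at $g_0$. Then delete all blanks. In Lemma 3.1(c) we have $L=0$. The inserted items of an arc form at most two runs, and at most one unless the arc contains $g_0$. The optimality of $\pi$ therefore gives
$$C(\pi)\le\hat C(v)+\kappa\theta.\tag{4}$$

Call an arc *mixed* if it meets both $P$ and $U$. At most $4k$ gaps join $P$ to $U$, and each of them has $\omega<4\theta$. Hence the mixed arcs have total weight at most $16k\theta$. For $i=1,2$ put
$$\Lambda_i=\sum_{J\subseteq P}\delta_J\,\lambda(\pi,J,u_i).$$

Remove $U$ from $\pi$ and reinsert it as one block at the place of $u_1$, ordered clockwise as seen from a pin. By Lemma 3.1, the cost of an arc inside $U$ does not increase, and the cost of a mixed arc increases by at most $3\kappa$.

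For $J\subseteq P$, only pairs straddling $u_1$ can lose weight. A pair of positive weight that straddles $u_2$ does not straddle $u_1$, because $|U|>2k$. Its weight is therefore at least quadrupled. So the cost of $J$ increases by at most $\lambda(\pi,J,u_1)-3\lambda(\pi,J,u_2)$.

Optimality yields $3\Lambda_2-\Lambda_1\le48\kappa k\theta$. The same holds with the indices exchanged, and thus $\Lambda_1+\Lambda_2=O(k\theta)$.

Now consider the pairs in $J$ whose letters lie in different blocks among $F_1,M,F_2$. For $J\subseteq U$ there are none. For $J\subseteq P$ they straddle $u_1$ or $u_2$. For a mixed arc their weight is at most $2\kappa$. Their total contribution to $\sum_J\delta_Je(\pi,J)$ is thus $O(k\theta)$. By (3) and by Lemma 3.1(b), applied to the block $M$,
$$C(\pi)\ge\hat C(w)+\tfrac34\sum_J\delta_J\xi_J-O(k\theta).\tag{5}$$
Both claims follow from (4) and (5), the first by taking $v=w$. ∎

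The items of $M$ divide the circle into *stretches*: a stretch runs clockwise from one item of $M$ to the next, both included. For a stretch $I$, let $\sigma(I)$ be the total weight of the arcs containing $I$. Let $\tau(I)$ be the total weight of the arcs that contain the first or the last gap of $I$, but not all of $I$. We call $I$ a *break* if
$$\sigma(I)\le3\theta\quad\text{and}\quad\tau(I)\ge\theta/2.$$
Every break contains an item of $F$. The next lemma is the main exchange argument.

**Lemma 3.4.** *There are $O(k^2)$ breaks.*

*Proof.* At most $2k$ stretches contain a pin. It therefore suffices to show that $N=O(k)$ whenever $I_1,\dots,I_N$ are breaks lying in this order in an arc without pins. Let $N\ge5$, and choose $j\in\{3,\dots,N-2\}$ with minimum $\tau:=\tau(I_j)$. By reflecting the circle we may assume $j\ge N/2$.

Let $H$ be the arc from the last item of $I_1$ to the first item of $I_j$. Put $R=H\setminus M$. This is a non-empty set of inner letters of $w$. Let $Z\neq\emptyset$ be the longest initial segment of $H$ contained in $M$.

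Among the items of $R$ that have a neighbour outside $R$ in the word $w$, let $y$ be the first in the order of $H$. Let $y'$ be such a neighbour. We form two words:

- $w_0$ arises from $w$ by deleting $R$;
- $w_1$ arises from $w$ by inserting $Z$, in clockwise order, between $y$ and $y'$.

Both contain $k$ consecutive blanks. Put
$$\Delta_J=\bigl(\hat c(w_0,J)-\hat c(w,J)\bigr)+\tfrac13\bigl(\hat c(w_1,J)-\hat c(w,J)\bigr).$$
Lemma 3.3 and $\theta\le2\tau$ give
$$\sum_J\delta_J\Delta_J\ge-O(k\tau).\tag{6}$$

For a fixed $J$ write $m=|J\cap M|$, $r=|J\cap R|$ and $a=|J\cap Z|$. Put $\Gamma=c(w,J)-c(w_0,J)$ and $E=c(w_1,J)-c(w,J)$. Then
$$\Delta_J=-\Gamma+\varphi(m+r)-\varphi(m)+\tfrac13\bigl(E+\varphi(m-a)-\varphi(m)\bigr).\tag{7}$$
By deleting $y$ before the other letters of $R$, we see that $\Gamma\ge3\lambda(w,J,y)\ge0$.

Call $J$ *exceptional* if it contains $I_1$, or $I_2$, or the first gap of $I_j$. These arcs have total weight at most $9\theta+\tau\le19\tau$. They satisfy $E\le3\kappa$, and hence $\Delta_J\le2\kappa$.

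Now let $J$ be non-exceptional. If $J$ meets $H$, then either $J\subseteq H$ or $J\cap H$ is an initial segment of $H$. In both cases $J\cap M\subseteq H$, because $J$ does not contain $I_1$. We distinguish three cases.

*Case 1: $r=0$.* If $J$ meets $Z$, then $J\cap M\subseteq Z$. Thus $a\in\{0,m\}$. Since $y\notin J$, Lemma 3.1(c) gives $E\le\varphi(a)+\Gamma/3$. Hence $\Delta_J\le0$.

*Case 2: $r\ge1$ and $J\subseteq H$.* Here $\Gamma=c(w,J)\ge\varphi(r)$ and $y'\notin J$. We claim that
$$3\lambda(w,J,y')\le\Gamma-\varphi(r).$$
If $y'$ is an inner letter, this follows by deleting it and using Lemma 3.1(a),(b). If $y'$ is a pin, no pair in $J$ straddles it.

Consequently $E\le\varphi(a)+(\Gamma-\varphi(r))/3$, and (7) gives
$$\Delta_J\le\varphi(m+r)-\varphi(m)-\varphi(r)+\varphi(a)/3.$$
For $m=0$ the right side is zero. For $m\ge1$ it is at most $-1+\kappa/3<-1/3$ by (2).

*Case 3: $r\ge1$ and $J\not\subseteq H$.* Now $Z\subseteq J$, so $m\ge a\ge1$. By (2), the $\varphi$-terms in (7) have a non-positive sum. Hence $\Delta_J\le-\Gamma+E/3$. We apply Lemma 3.1(c) to the complement of $J$, which contains no inserted letter.

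If $y\in J$, we obtain $E\le\lambda(w,J,y)\le\Gamma/3$, and so $\Delta_J\le0$.

If $y\notin J$, we obtain $E\le\kappa$. Since $J\cap H$ is an initial segment of $H$, the choice of $y$ implies that every letter of $J\cap R$ has both of its neighbours in $R$. So some run of $J$ in $w$ lies entirely in $R$. Delete this run letter by letter. By Lemma 3.1(a), the last deletion saves at least $3/4$. Thus $\Gamma\ge3/4>\kappa/3$, and again $\Delta_J\le0$.

Finally consider the arcs counted in $\tau(I_3),\dots,\tau(I_{j-1})$. An arc counted in $\tau(I_i)$ has an end in the interior of $I_i$, so no arc is counted more than twice. Their total weight is therefore at least $(j-3)\tau/2$. Each of them meets both $M$ and $R$. The non-exceptional ones do not contain $I_2$, so they fall under Case 2 with $m\ge1$. Therefore
$$\sum_J\delta_J\Delta_J\le38\kappa\tau-\frac13\Bigl(\frac{j-3}{2}-19\Bigr)\tau.$$
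Together with (6), this gives $j=O(k)$ and hence $N=O(k)$. ∎

**Lemma 3.5.** *Let $\mathcal K\subseteq\mathcal J$, and let $I_1,\dots,I_l$ be consecutive stretches, each contained in arcs of $\mathcal K$ of total weight at least $\theta/2$. Then they are covered by a sequence $J_1,\dots,J_h\in\mathcal K$ with the following property: every initial union $J_1\cup\dots\cup J_i$ is an arc, and its intersection with $M$ forms $O(k)$ runs in $\pi$.*

*Proof.* For $J\in\mathcal K$, the indices $i$ with $I_i\subseteq J$ form at most two intervals of $\{1,\dots,l\}$. Give each of these intervals the cost $\xi_J$ and the fractional value $2\delta_J/\theta$. This is a fractional cover of $\{1,\dots,l\}$, and its cost is $O(k)$ by Lemma 3.3. Interval matrices are totally unimodular, so there is an integral cover of cost $O(k)$.

Take a minimal such cover, order it from left to right, and let $J_1,\dots,J_h$ be the corresponding arcs. Consecutive intervals overlap or are adjacent, so consecutive arcs share an item of $M$. Two intersecting sets with $t$ and $t'$ runs have a union with at most $t+t'-1$ runs. Hence every initial union meets $M$ in at most $1+\sum_i\xi_{J_i}=O(k)$ runs. ∎

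We call such a sequence a *chain*. A single item of $M$ also counts as a chain.

*Proof of Proposition 3.2.* Let $t\in\{\theta,4\theta\}$. The set $P(t)$ is the union of at most $2k$ disjoint paths along the circle, all of whose gaps have $\omega\ge t$. List the items of $M$ along each path, and cut the lists at all breaks. By Lemma 3.4 this produces $O(k^2)$ lists.

A stretch $I$ between consecutive items of a list is not a break, and it satisfies $\sigma(I)+\tau(I)\ge t$.

For $t=\theta$ it follows that $\sigma(I)>\theta/2$. By Lemma 3.5, the set $M\cap P(\theta)$ is covered by $O(k^2)$ chains.

For $t=4\theta$ it follows that $\sigma(I)>3\theta$. An arc that contains $I$ and leaves $P^\circ$ must contain one of the two gaps bounding the maximal arc of $P^\circ$ around $I$. Both gaps have $\omega\le\theta$. Hence the arcs inside $P^\circ$ that contain $I$ have total weight more than $\theta$. By Lemma 3.5, the set $M\cap P$ is covered by $O(k^2)$ chains lying inside $P^\circ$.

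Let $X_0$ be the union of $F$ and these latter chains. Then $P\subseteq X_0\subseteq P^\circ$, and so $\mu(X_0)\le1/2$. Add the chains for $t=\theta$ one after another, each of them one member at a time. This gives sets $X_0\subseteq X_1\subseteq\cdots$, the last of which contains $P(\theta)$ and has measure greater than $1/2$.

Each $X_i$ is the union of $P$ and $O(k^2)$ initial unions of chains, so it consists of $O(k^2)$ arcs. It is also the union of $F$ and the intersections of these initial unions with $M$, so it forms $O(k^3)$ runs. Thus $\partial X_i=O(k^3)$.

Choose $i$ with $\mu(X_i)\le1/2<\mu(X_{i+1})$. The difference $X_{i+1}\setminus X_i$ is a singleton or lies in a member of $\mathcal J$. Hence $X_i$, this difference, and the complement of $X_{i+1}$ form the required partition. ∎

### 3.3 The dynamic program

The passage from balanced separators to a recursive decomposition is standard in the theory of treewidth; see Robertson & Seymour [13]. Here the graph $G$ is not known in advance, so the algorithm searches for the permutation and its decomposition together.

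**Theorem 3.6.** *The $QAP(A,B)$ with an arbitrary Kalmanson matrix $A$ and a steep Toeplitz matrix $B$ of width $k$ can be solved with $n^{O(k^4)}$ arithmetic operations.*

*Proof.* If $f(1)=0$, only the first $k$ and last $k$ positions matter, and we enumerate their items. Otherwise scale $B$ so that $f(1)=1$, and let $\pi$ and $s\ge2$ be as in Proposition 3.2.

We claim that every set $X$ with $|X|\ge2$ and $\partial X\le2s$ can be partitioned into two or three proper subsets, each again with boundary at most $2s$. If $X$ contains all items, apply the proposition to the uniform distribution. Otherwise $\partial X>0$. Let $\mu$ be supported on $X$, with $\mu(x)$ proportional to the number of edges leaving $X$ at $x$. Intersect the resulting sets $V$ with $X$. A singleton has boundary at most $4$. If $\mu(V)\le1/2$, then $X\cap V\ne X$ and
$$\partial(X\cap V)\le\mu(V)\,\partial X+\partial V\le2s.$$
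This proves the claim. Repeating it decomposes $\pi$ down to single items.

A *state* is a triple $(X,Y,\beta)$. Here $X$ is a union of at most $2s+1$ arcs, and $Y$ is a union of at most $2s+1$ intervals of positions, with $|X|=|Y|$. The *rim* of $Y$ consists of its positions that are among the first $k$ or last $k$ of $1,\dots,n$, or are within distance $k$ of a position outside $Y$. Finally, $\beta$ is an injection from the rim into $X$. A rim has $O(ks)$ positions, so there are $n^{O(ks)}$ states.

States with $|X|=1$ have value zero. For a larger state, consider all ways of combining two or three smaller states whose item sets partition $X$, whose position sets partition $Y$, and whose maps together extend $\beta$. Add their values and the terms of the objective function that join different parts. These terms are determined by the maps, since a non-zero entry of $B$ between different parts joins two rim positions. The value of the state is the minimum of these sums, or $\infty$ if there is no such combination.

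By induction, every finite value is the cost of an actual bijection $Y\to X$ extending $\beta$. The decomposition of $\pi$ is among those considered. Hence the least value of a state with $|X|=n$ is the optimum, and backtracking yields an optimal permutation. The number of operations is $n^{O(ks)}=n^{O(k^4)}$. ∎

**An illustrative example.** Let $f(1)=1$, $f(2)=1/4$, and $f(d)=0$ otherwise. Divide the circle into four arcs $x^h_1,\dots,x^h_m$, where $h=1,\dots,4$, each listed clockwise. Since $\rho_1<\rho_2<\rho_3$, large $\gamma$-terms can force $x^1_1,x^2_1$ into the positions $\{1,n\}$, and $x^3_1,x^4_1$ into $\{2,n-1\}$.

Give the gaps $\{x^h_i,x^h_{i+1}\}$ weights that decrease sufficiently fast in the lexicographic order of $(i,h)$. Each new item must then take the only free position within distance two of its predecessor. So the first half of every optimal permutation alternates between two of the arcs. Drawn as a path in the circle, it has $m$ pairwise crossing edges.

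## 4 NP-hard cases

### 4.1 Two equal diagonals

A *pattern* consists of rationals $f(1)\ge\dots\ge f(k)\ge0$ and $g(1),\dots,g(k)$ with $g(d)\le f(d)$, where $k\ge2$. For each $n\ge2k+2$, setting $f(n-d)=g(d)$ defines a down-benevolent matrix $B_n$ of width $k$. It is circulant exactly if $g=f$.

**Theorem 4.1.** *Fix a pattern with $f(1)=f(2)>0$ and $g\ne f$. Then the $QAP(A,B_n)$ is NP-hard, even for Kalmanson matrices $A$ with entries in $\{0,1,2,3\}$.*

*Proof.* Let $q\in\{2,\dots,k\}$ be the largest index with $f(q)=f(1)$. Let $j$ be the smallest index with $g(j)<f(j)$. By Observation 2.4, the rows of minimum sum are exactly those in
$$W=\{1,\dots,j\}\cup\{n-j+1,\dots,n\}.$$

We reduce from 3-PARTITION, which is strongly NP-complete [11]. Given integers $t_1,\dots,t_{3m}$ with sum $mb$ and $b/4<t_i<b/2$, it asks for a partition into $m$ groups of sum $b$.

Put $\ell=2k+mb+m-1$ and take a path $v_0,\dots,v_\ell$, whose edges we call *links*. The first $k$ and the last $k$ links are *closed*. Between them lie $m$ groups of $b$ *open* links, with one closed link between consecutive groups. Extend each closed link to a clique of size $q+1$ by adding $q-1$ new vertices. Call the resulting graph the *frame*. Number its vertices along the path, with the new vertices of a link between its two ends.

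For each $i$, add a separate path with $(q-1)t_i$ consecutively numbered vertices. The whole graph has $n=\ell q+1$ vertices. Let $\gamma_x=1$ for the first $j$ and last $j$ vertices of the frame, which we call *marked*. Let $\gamma_x=0$ otherwise. For $x\neq y$ define
$$a_{xy}=\gamma_x+\gamma_y+\begin{cases}0&\text{if $xy$ is an edge,}\\1&\text{otherwise.}\end{cases}$$
The graph is an edge-disjoint union of cliques on intervals, so $A$ is a Kalmanson matrix by Lemma 2.3. If the graph has $\eta$ edges, then
$$Z_\pi(A,B_n)\ge4j\rho_1+\sum_p\rho_p-2\eta f(1).$$
Equality holds exactly if the marked vertices occupy $W$ and every edge is mapped to an entry of value $f(1)$. We show that this is possible if and only if the partition exists.

Suppose the partition exists. Put $v_i$ at position $iq+1$, and put the other vertices of each closed link, in order, between its ends. The marked vertices then occupy $W$. Each group of open links leaves a *bin* of $(q-1)b$ free positions. Consecutive positions of a bin differ by at most $2\le q$. Filling each bin with the paths of one group therefore gives equality.

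Conversely, suppose equality holds. Then the ends of every edge have cyclic distance at most $q$. Since $n>3q$, every clique of size $q+1$ occupies cyclically consecutive positions. So the first $k$ cliques together fill a cyclic interval of length $L=kq+1$, and the same holds for the last $k$ cliques.

These two intervals are disjoint, each contains exactly $j$ positions of $W$, and $L>j$. They must therefore be $\{1,\dots,L\}$ and $\{n-L+1,\dots,n\}$. By reversing $\pi$ we may assume they occur in this order. Since $L>q$, an edge with an end outside these intervals has ordinary length at most $q$.

The distance from $v_k$ to $v_{\ell-k}$ is at least $n-2L+1=(\ell-2k)q$. They are joined by $\ell-2k$ links, each of length at most $q$. Hence $v_i$ is at position $iq+1$ for $k\le i\le\ell-k$, and each closed link between them fills the positions between its ends.

The free positions thus form the $m$ bins described above. Different bins are more than $q$ apart, so each separate path lies in a single bin. This gives the partition. ∎

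Theorems 3.6 and 4.1, together with the circulant case [9], settle all 0-1 patterns.

**Corollary 4.2.** *For a fixed 0-1 pattern, the $QAP(A,B_n)$ with a Kalmanson matrix $A$ is polynomially solvable if $g=f$ or $f(2)=0$. In all other cases it is strongly NP-hard.*

For example, let $f=(1,1)$. For $g=(1,1)$ we get the square of the cycle, where the identity is optimal. For $g=(0,1)$ the single edge $\{1,n\}$ is removed, and for $g=(0,0)$ we get the square of the path. Both of these cases are strongly NP-hard.

### 4.2 Unbounded width

In the *binary paint shop problem* we are given a sequence in which each of the symbols $1,\dots,m$ occurs twice. Its entries must be coloured with two colours so that equal symbols get different colours. Minimizing the number of colour changes along the sequence is NP-hard, as shown by Bonsma, Epping & Hochstättler [3].

**Theorem 4.3.** *Let $0<\varepsilon<1$. Let $B_n$ be integer down-benevolent Toeplitz matrices, computable in time polynomial in $n$. Suppose that for all large $n$ they satisfy $f(n-d)<f(d)$ for $1\le d\le n^\varepsilon$. Then the $QAP(A,B_n)$ with a Kalmanson matrix $A$ is NP-hard.*

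*Proof.* Let $p_1,\dots,p_{2m}$ be a paint shop instance. Choose a sufficiently large $n>4m$, polynomial in $m$, with $n^\varepsilon\ge2m$. For each $x<2m$ with $p_x\ne p_{x+1}$, put
$$D_x=f(|p_x-p_{x+1}|)-f(n+1-p_x-p_{x+1}).$$
This is a positive integer, since $d=p_x+p_{x+1}-1$ satisfies $f(n-d)<f(d)\le f(|p_x-p_{x+1}|)$.

Define $A$ by (1). Give each such gap $\{x,x+1\}$ the weight $1/D_x$, and all other arcs the weight zero. Put $\gamma_x=K(m+1-p_x)$ for $x\le2m$ and $\gamma_x=0$ otherwise, where $K=4m\max|f|+1$.

By Observation 2.4 we have $\rho_1<\dots<\rho_{m+1}$, and all rows further inside have sum at least $\rho_{m+1}$. So the $\gamma$-terms are minimized exactly when the two occurrences of each symbol $p$ occupy the positions $p$ and $n+1-p$. Any other permutation pays at least $2K$ more, which exceeds the possible variation of the remaining terms.

Every optimal permutation therefore has this form. Such permutations yield exactly the feasible colourings, with the two halves of the positions as colours. The gap $\{x,x+1\}$ contributes $-2f(|p_x-p_{x+1}|)/D_x$ if its items have the same colour, and exactly $2$ more otherwise. Consecutive equal symbols always cause a colour change. Thus the objective value is a constant plus twice the number of colour changes. ∎

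The theorem applies to the seriation objectives $f(d)=-d$ and $f(d)=-d^2$. It also applies to $f(d)=4^{n-d}$ for $d\ge1$, so the bound on the width is needed in Theorem 3.6.

## 5 Conclusions

Without the Robinson condition, the down-benevolent QAP has both tractable and hard parts. For steep matrices of fixed width, some optimal permutation decomposes along cuts of bounded size, and this gives a polynomial algorithm for all Kalmanson matrices. For every fixed pattern with two equal positive leading diagonals, any departure from the circulant case is strongly NP-hard.

Our classification is complete for fixed 0-1 patterns, but not for all fixed patterns. The non-circulant patterns with $f(1)>f(2)$ that are not steep remain open, and we do not claim that the factor four is best possible. The first case to settle is $f=(1,\beta)$ with $g=0$ and $1/4<\beta<1$.

The exponent in Theorem 3.6 is far too large for practical use. It would be interesting to know whether it can be made independent of $k$.

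## References

1. S. Ahal and Y. Rabinovich. On complexity of the subpattern problem. *SIAM Journal on Discrete Mathematics* 22 (2008).
2. H.-J. Bandelt and A.W.M. Dress. A canonical decomposition theory for metrics on a finite set. *Advances in Mathematics* 92 (1992).
3. P. Bonsma, T. Epping and W. Hochstättler. Complexity results on restricted instances of a paint shop problem for words. *Discrete Applied Mathematics* 154 (2006).
4. R.E. Burkard, E. Çela, G. Rote and G.J. Woeginger. The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases. *Mathematical Programming* 82 (1998).
5. E. Çela. *The Quadratic Assignment Problem: Theory and Algorithms.* Kluwer, 1998.
6. E. Çela, V. Deineko and G.J. Woeginger. New special cases of the Quadratic Assignment Problem with diagonally structured coefficient matrices. arXiv:1609.06223.
7. E. Çela, V. Deineko and G.J. Woeginger. The multi-stripe travelling salesman problem. arXiv:1609.09796.
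8. E. Çela, V. Deineko and G.J. Woeginger. Travelling salesman paths on Demidenko matrices. arXiv:2009.14746.
9. V. Deineko and G.J. Woeginger. A solvable case of the quadratic assignment problem. *Operations Research Letters* 22 (1998).
10. A. García and J. Tejel. Using total monotonicity for two optimization problems on the plane. *Information Processing Letters* 60 (1996).
11. M.R. Garey and D.S. Johnson. *Computers and Intractability.* Freeman, 1979.
12. M. Laurent and M. Seminaroti. The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure. *Operations Research Letters* 43 (2015).
13. N. Robertson and P.D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *Journal of Algorithms* 7 (1986).
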